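# On a Direct Proof of Output Feedback Stabilization for Decomposable Systems with Switching Topology and Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the stabilization theorem of Zakwan, Ahmed, and Bajcinca for LPV systems with a piecewise constant parameter and a piecewise continuous output delay. The theorem assumes bounded coefficients and finite-window contraction estimates for the delay-free controller and observer dynamics. It asserts global uniform exponential stability below an explicit delay bound. We recover exactly that bound by rescaling a solution at one instant and applying each estimate once. No spectral computation or trajectory-based stability lemma is needed, and the decay rate and overshoot are explicit. We close by recomputing the bound for the nonholonomic example of the original paper.

## 1. Introduction

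A decomposable system is a network of identical agents whose coupling is described by a pattern matrix. Diagonalizing this matrix reduces the network to systems of the size of one agent; see Massioni and Verhaegen (2009) and Eichler et al. (2014). For topologies that switch among convex combinations of two commuting symmetric patterns, Zakwan et al. (2020) treat the reduced systems as a linear parameter-varying (LPV) system. Their main result, Theorem 3, gives a bound on the output delay below which an observer-based feedback remains exponentially stabilizing, however fast the delay varies.

Their proof follows the trajectory-based approach. It collects two inequalities into a nonnegative comparison matrix, computes the spectral radius of that matrix, and solves the resulting inequality for the delay. Stability is then obtained from a vector lemma of Ahmed et al. (2018), which extends the scalar contraction lemma of Mazenc and Malisoff (2015). Further vector versions, based on the theory of positive systems, appear in Mazenc and Malisoff (2022). We know of no earlier proof of the theorem that avoids such a comparison result.

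In this paper, we prove the theorem directly, under the same hypotheses and with the same delay bound. The observation is that the bound itself supplies the right relative scale $k$ of the plant state and the estimation error. If the two are at most $k$ and $1$ throughout a time window, then both are smaller by a fixed factor at its right end. This prevents an exponentially weighted solution from reaching a new maximum. There are three differences from Zakwan et al. (2020): (i) the comparison matrix, its spectral radius, and the vector and scalar lemmas all disappear, and Gronwall's inequality is the only auxiliary estimate; (ii) we derive the uniform exponential estimate itself, whereas the vector lemma as quoted there concludes only convergence to zero; (iii) the controller and observer windows may differ, as they do in the example of that paper.

The individual devices are known. The error coordinates and the bound on the delayed increment are those of Zakwan et al. (2020), who follow Ahmed et al. (2018). Arguing at an instant where a solution dominates its past is the classical method of Razumikhin and Halanay; see Halanay (1966) and Hale and Verduyn Lunel (1993). The closest argument is that of Feyzmahdavian et al. (2014), who compare a weighted maximum norm with an exponential for positive delay systems. Karafyllis and Krstic (2013) combine exponential weights with a Gronwall bound on an initial interval. Our contribution is to show that these devices, applied to the closed loop itself, make the intermediate theory unnecessary.

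Section 2 recalls the model, and Section 3 states and proves the theorem. Section 4 treats the example, and Section 5 concludes. The appendices contain three routine verifications, of which only Gronwall's inequality enters the main proof.

We write $|\cdot|$ for the Euclidean norm and its induced matrix norm, $I$ for an identity matrix, and $\otimes$ for the Kronecker product. Given $\bar\tau>0$ and a continuous function $z$, we set $\|z_t\|=\max_{\ell\in[t-\bar\tau,t]}|z(\ell)|$. A solution with initial time $t_0\ge0$ is continuous on $[t_0-\bar\tau,\infty)$. On $[t_0,\infty)$ it is locally absolutely continuous and satisfies its equation almost everywhere.

## 2. LPV Model of the Decomposable System

Consider $N$ agents governed by

$$
\dot x(t)=A(t)x(t)+B(t)u(t),\qquad y(t)=C(t)x(t-\tau(t)), \tag{1}
$$

where $\tau:[0,\infty)\to[0,\bar\tau]$ is piecewise continuous. Here $A(t)=I_N\otimes\bar A^a+\mathcal P(t)\otimes\bar A^b$, and $B(t)$, $C(t)$ have the same form. The pattern matrix is

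$$
\mathcal P(t)=\sigma(t)\mathcal P_1+(1-\sigma(t))\mathcal P_2 ,
$$

with $\mathcal P_1,\mathcal P_2$ real, symmetric, and commuting. The signal $\sigma(t)\in[0,1]$ is constant between switching instants, whose spacings lie in $[\underline\delta,\overline\delta]\subset(0,\infty)$.

Let $P$ be the smallest interval containing the eigenvalues of $\mathcal P_1$ and $\mathcal P_2$. Let $\mathscr P$ be the set of $P$-valued signals that are constant between the switching instants. For $\rho\in\mathscr P$, the associated LPV system is

$$
\dot\omega(t)=\mathcal A(\rho)\omega(t)+\mathcal B(\rho)v(t),\qquad r(t)=\mathcal C(\rho)\omega(t-\tau(t)), \tag{2}
$$

where $\omega\in\mathbb R^n$, $\mathcal A(\rho)=\bar A^a+\rho(t)\bar A^b$, and $\mathcal B$, $\mathcal C$ are defined likewise.

**Proposition 1** (Zakwan et al., 2020). *A constant orthogonal change of variables splits (1) into $N$ independent copies of (2), each with its own $\rho\in\mathscr P$.*

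A proof is included in Appendix C.

## 3. Output Feedback Stabilization

Given gains $\mathcal K(\rho)$ and $\mathcal L(\rho)$, which are functions of the current parameter value, put $\mathcal M=\mathcal A+\mathcal B\mathcal K$ and $\mathcal N=\mathcal A+\mathcal L\mathcal C$. We omit the argument $\rho$ when convenient.

**Assumption 1.** There are constants $T_1,T_2>0$, $a,c\in[0,1)$, and $b,d\ge0$ such that the following hold for all $\rho\in\mathscr P$ and all piecewise continuous $\zeta$ and $\eta$.

(i) Every solution of $\dot\alpha=\mathcal M(\rho)\alpha+\zeta$ satisfies

$$
|\alpha(t)|\le a|\alpha(t-T_1)|+b\sup_{\ell\in[t-T_1,t]}|\zeta(\ell)|,\qquad t\ge T_1 .
$$

(ii) Every solution of $\dot\beta=\mathcal N(\rho)\beta+\eta$ satisfies

$$
|\beta(t)|\le c|\beta(t-T_2)|+d\sup_{\ell\in[t-T_2,t]}|\eta(\ell)|,\qquad t\ge T_2 .
$$

**Remark 1.** This is Assumption 1 of Zakwan et al. (2020), without their requirement that the window lengths be at least $\bar\tau$. A solution starting at $t_0>0$ extends back to time $0$ with zero input. Hence (i) and (ii) also apply to it, for $t\ge t_0+T_1$ and $t\ge t_0+T_2$ respectively. $\square$

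As in the original paper, the constants

$$
s_1=\sup_{\rho}|\mathcal B(\rho)\mathcal K(\rho)|,\qquad s_2=\sup_\rho|\mathcal L(\rho)\mathcal C(\rho)|,\qquad s_3=\sup_\rho|\mathcal M(\rho)|
$$

are taken to be finite. The closed loop, with state $z=(\omega,\hat\omega)$, is

$$
\begin{aligned}
\dot\omega(t)&=\mathcal A\omega(t)+\mathcal B\mathcal K\hat\omega(t),\\
\dot{\hat\omega}(t)&=\mathcal M\hat\omega(t)+\mathcal L\mathcal C\,[\hat\omega(t)-\omega(t-\tau(t))].
\end{aligned}\tag{3}
$$

**Theorem 1** (Zakwan et al., 2020, Theorem 3). *Suppose that Assumption 1 holds and that*

$$
\bar\tau<\bar\tau_u:=\frac{(1-a)(1-c)}{d\,s_1s_2\,((1-a)+bs_3)}, \tag{4}
$$

*where $\bar\tau_u=\infty$ if the denominator vanishes. Then (3) is globally uniformly exponentially stable. That is, there are $\Gamma,\lambda>0$ such that*

$$
|z(t)|\le\Gamma e^{-\lambda(t-t_0)}\|z_{t_0}\|,\qquad t\ge t_0, \tag{5}
$$

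*for every $\rho\in\mathscr P$, every piecewise continuous delay with values in $[0,\bar\tau]$, every $t_0\ge0$, and every continuous initial function.*

*Proof.* With $\tilde\omega=\hat\omega-\omega$, system (3) reads

$$
\dot\omega=\mathcal M\omega+\mathcal B\mathcal K\tilde\omega,\qquad
\dot{\tilde\omega}=\mathcal N\tilde\omega+\mathcal L\mathcal C\,[\omega(t)-\omega(t-\tau(t))]. \tag{6}
$$

Condition (4) says exactly that $c+ds_2\bar\tau(s_1+s_3k)<1$ at $k=bs_1/(1-a)$. Taking $k$ slightly larger, and then $q\in(0,1)$ close to $1$, we obtain

$$
ak+bs_1<qk,\qquad c+ds_2\bar\tau(s_1+s_3k)<q. \tag{7}
$$

Let $h=\max\{T_1,T_2\}+\bar\tau$, define $\lambda>0$ by $e^{-\lambda h}=q$, and set

$$
w(t)=\max\{|\omega(t)|/k,\ |\tilde\omega(t)|\},\qquad V(t)=e^{\lambda(t-t_0)}w(t).
$$

We claim that, on $[t_0,\infty)$, $V$ never exceeds its maximum over $[t_0,t_0+h]$. Suppose that it does at some time $t'$, and let $t$ maximize $V$ over $[t_0,t']$. Then $t>t_0+h$ and $w(t)>0$. By linearity, we may rescale the solution so that $w(t)=q$. For $\ell\in[t-h,t]$, maximality gives $w(\ell)\le e^{\lambda(t-\ell)}q\le1$. Thus, on $[t-h,t]$,

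$$
|\omega|\le k,\qquad|\tilde\omega|\le1,\qquad|\dot\omega|\le s_1+s_3k\ \text{ a.e.}
$$

In particular, $|\omega(\ell)-\omega(\ell-\tau(\ell))|\le\bar\tau(s_1+s_3k)$ for $\ell\in[t-T_2,t]$. Applying Assumption 1 to the two equations in (6), we find

$$
|\omega(t)|\le ak+bs_1<qk,\qquad|\tilde\omega(t)|\le c+ds_2\bar\tau(s_1+s_3k)<q .
$$

This contradicts $w(t)=q$ and proves the claim.

It remains to bound the solution on the first window. The first equation of (6) and the second of (3) give $|\dot z(t)|\le\kappa\|z_t\|$ a.e., with $\kappa=2s_1+2s_2+s_3$. Hence $\|z_t\|\le\|z_{t_0}\|+\kappa\int_{t_0}^t\|z_\ell\|\,d\ell$, and Gronwall's inequality yields $|z|\le e^{\kappa h}\|z_{t_0}\|$ on $[t_0,t_0+h]$. Since $w\le(2+1/k)|z|$ and $|z|\le(2k+1)w$, the claim gives (5) with

$$
\Gamma=k^{-1}(2k+1)^2e^{(\kappa+\lambda)h}.
$$

Neither $\Gamma$ nor $\lambda$ depends on $\rho$, $\tau(\cdot)$, $t_0$, or the solution. $\blacksquare$

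**Remark 2.** When $bds_1s_2>0$, the rate can be given in closed form. Put $\theta=\sqrt{\bar\tau/\bar\tau_u}\in(0,1)$ and $k=bs_1/((1-a)\theta)$. Then

$$
a+bs_1/k=1-(1-a)(1-\theta),\qquad c+ds_2\bar\tau(s_1+s_3k)\le1-(1-c)(1-\theta).
$$

Since $1-x<e^{-x}$ for $x>0$, both inequalities in (7) hold with $q=e^{-\lambda h}$ and

$$
\lambda=\frac{(1-\max\{a,c\})\,\bigl(1-\sqrt{\bar\tau/\bar\tau_u}\bigr)}{\max\{T_1,T_2\}+\bar\tau}. \tag{8}
$$

Thus (5) holds with this rate. $\square$

**Remark 3.** Suppose, in addition to the hypotheses of Theorem 1, that $\mathcal K(\rho)=\bar K^a+\rho\bar K^b$ and $\mathcal L(\rho)=\bar L^a+\rho\bar L^b$. Define $K(t)=I_N\otimes\bar K^a+\mathcal P(t)\otimes\bar K^b$, define $L(t)$ likewise, and close the loop of (1) with

$$
u=K\hat x,\qquad\dot{\hat x}=A\hat x+Bu+L(C\hat x-y).
$$

The change of variables in Appendix C turns this network into $N$ copies of (3). Squaring (5) and summing over the copies shows that $(x,\hat x)$ satisfies (5) with $\sqrt N\,\Gamma$ in place of $\Gamma$. $\square$

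## 4. Application to the Nonholonomic Agents

In the six-agent example of Zakwan et al. (2020), $P=[0,2]$ and

$$
\mathcal A(\rho)=\Bigl(1-\frac\rho2\Bigr)\begin{bmatrix}0&1\\-1&0\end{bmatrix},\quad
\mathcal B=\begin{bmatrix}1&0\\0&0.6\end{bmatrix},\quad
\mathcal C=I,\quad
\mathcal K(\rho)=\mathcal L(\rho)=(0.1\rho-0.5)I .
$$

We have $s_1=s_2=0.5$. Convexity of the norm gives $s_3=|\mathcal M(0)|=0.1+\sqrt{1.16}\approx1.177$.

Since $\mathcal A(\rho)$ is skew-symmetric, the symmetric parts of $\mathcal M(\rho)$ and $\mathcal N(\rho)$ are at most $-0.18I$ and $-0.3I$. By Lemma 2 in Appendix B, Assumption 1 holds for any $T_1,T_2>0$ with

$$
a=e^{-0.18T_1},\quad b=\frac{1-a}{0.18},\quad c=e^{-0.3T_2},\quad d=\frac{1-c}{0.3}.
$$

Therefore

$$
\bar\tau_u=\frac{0.3}{0.25\,(1+s_3/0.18)}\approx0.159 .
$$

For $\bar\tau=0.1$ and $T_1=T_2=1$, formula (8) guarantees a decay rate of $0.031$.

**Remark 4.** The original paper reports the larger bound $0.3593$, using $a=0.1054$ and $T_1=5$. These constants do not satisfy Assumption 1. For $\rho\equiv2$, the unforced solution $\alpha(t)=(0,e^{-0.18t})^\top$ requires $a\ge e^{-0.9}>0.4$.

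For the same $\rho$, the constant functions $\alpha=\beta=(0,1)^\top$ are solutions with inputs of norms $0.18$ and $0.3$. They force $1-a\le0.18b$ and $1-c\le0.3d$, so our value of $\bar\tau_u$ is the largest that (4) can give for these gains. This correction does not affect the theorem, and it does not imply instability at larger delays. $\square$

## 5. Conclusion

Under Assumption 1 and with bounded coefficients, the delay bound of Zakwan et al. (2020) follows from one evaluation of the two assumed estimates at a maximum of the weighted solution. Together with Gronwall's inequality on the first window, this gives the full uniform exponential estimate. The switching law enters the estimates only through Assumption 1, and the delay only through its size. We have not addressed whether the bound (4) can be enlarged.

## Appendix A. Technical Lemma

**Lemma 1** (Gronwall). *Let $\kappa\ge0$, and let $m$ be continuous with $m(t)\le m_0+\kappa\int_{t_0}^tm(\ell)\,d\ell$ for $t\ge t_0$. Then $m(t)\le m_0e^{\kappa(t-t_0)}$ for $t\ge t_0$.*

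*Proof.* The function $e^{-\kappa(t-t_0)}\bigl(m_0+\kappa\int_{t_0}^tm\bigr)$ starts at $m_0$ and has a nonpositive derivative. $\blacksquare$

## Appendix B. Checking Assumption 1 in the Example

**Lemma 2.** *Let $\Omega$ and $\vartheta$ be piecewise continuous, and let $\gamma>0$ satisfy $p^\top\Omega(t)p\le-\gamma|p|^2$ for all $p$ and $t$. Then, for $t\ge T>0$, every solution of $\dot\xi=\Omega(t)\xi+\vartheta$ satisfies*

$$
|\xi(t)|\le e^{-\gamma T}|\xi(t-T)|+\frac{1-e^{-\gamma T}}{\gamma}\sup_{\ell\in[t-T,t]}|\vartheta(\ell)| .
$$

*Proof.* Unforced solutions obey $\frac{d}{dt}|\xi|^2\le-2\gamma|\xi|^2$. Hence the transition matrix from time $\ell$ to time $t\ge\ell$ has norm at most $e^{-\gamma(t-\ell)}$. Variation of constants on $[t-T,t]$ gives the estimate. $\blacksquare$

## Appendix C. Proof of Proposition 1

Commuting real symmetric matrices have a common orthonormal eigenbasis. Hence there is a constant orthogonal matrix $U$ with $U^\top\mathcal P(t)U=\operatorname{diag}(\nu_1(t),\dots,\nu_N(t))$. Each $\nu_i(t)$ is a convex combination, with weights $\sigma(t)$ and $1-\sigma(t)$, of an eigenvalue of $\mathcal P_1$ and one of $\mathcal P_2$. Thus $\nu_i\in\mathscr P$. For any matrices $F^a,F^b$ of equal size,

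$$
(U^\top\otimes I)\bigl(I_N\otimes F^a+\mathcal P(t)\otimes F^b\bigr)(U\otimes I)=\operatorname{diag}_{i=1}^N\bigl(F^a+\nu_i(t)F^b\bigr).
$$

Multiplying $x$, $u$, and $y$ by $U^\top\otimes I$ therefore turns (1) into the systems (2) with $\rho=\nu_1,\dots,\nu_N$. $\blacksquare$
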